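\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{{\bm{\omega}}}
\newcommand{\fit}{\hat{\mathbf{s}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DDFT}{\Delta_{\text{dft}}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

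\title{The Half-Bin Theorem: Stationary Points of Least Squares Frequency Estimation without Minimum Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate frequency estimates must be to rule out spurious stationary points, when $K<N$ sinusoids are fitted to $N$ equi-spaced samples by least squares. Without noise, a stationary point with distinct frequencies fits the data exactly whenever its frequencies match the true ones, one-to-one, with errors below $\pi/(N-1)$. This is slightly more than half a DFT bin. No condition is placed on the gains or on the frequency separation, and no larger radius is valid for all $K<N$. With arbitrary noise and errors at most $\alpha\pi/(N-1)$, $\alpha<1$, the residual norm is at most $(e^3K)^{\alpha}/\cos(\pi\alpha/2)$ times the noise norm. Examples with $K=N-1$ show that the exponent $\alpha$ is exact. In white Gaussian noise of variance $\sigma^2$, and for $\alpha\le 1/(3+\log K)$, the squared signal error is $O(K\sigma^2)$ with high probability at every SNR. Two algorithms attain the residual bound: safeguarded cyclic Newton refinement on disjoint intervals of length at most $\alpha\pi/(N-1)$ containing the true frequencies, and a single semidefinite program, which needs no disjointness but may then return damped or growing modes. The coarse frequency estimates are assumed given.
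\end{abstract}

\section{Introduction}
Radar ranging, array processing and multipath channel estimation all lead to the task of fitting a few sinusoids to noisy samples. In additive white Gaussian noise (AWGN), the Maximum Likelihood (ML) fit minimizes a least squares cost with many local minima. A common plan for minimizing it is to locate each frequency roughly on a grid, and then to refine all of them by local descent. This paper is about when the second step can be trusted.

We have $N\ge2$ samples, and write $n=N-1$. With the time origin at the center of the window, the unit norm sinusoid of frequency $\omega$ is
\begin{equation}
\bx(\omega)\triangleq \frac{1}{\sqrt N}\left[e^{j(t-n/2)\omega}\right]_{t=0}^{n}.
\end{equation}
The observation is
\begin{equation}\label{eq:model}
\by=\bs+\bz,\qquad \bs=\sum_{l=1}^K g_l^*\,\bx(\omega_l^*),
\end{equation}
where $1\le K\le n$, the frequencies are distinct, the complex gains are nonzero, and $\bz$ is noise. A star marks true or reference parameters. Refinement seeks to reduce
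\begin{equation}\label{eq:cost}
F(\bg,\bw)=\Big\Vert\by-\sum_{l} g_l\,\bx(\omega_l)\Big\Vert^2 .
\end{equation}

Newtonized Orthogonal Matching Pursuit (NOMP), due to Mamandipoor, Ramasamy and Madhow \cite{nomp}, follows this plan. It detects sinusoids on a grid $\gamma$ times finer than the Discrete Fourier Transform (DFT) grid, and refines them cyclically by Newton steps. Its authors ask how fine the grid must be for refinement to succeed \cite[Sec.~IV]{nomp}. They answer for one noiseless sinusoid, and observe in simulations that $\gamma=4$ works however many sinusoids are present. Their convergence bounds give no credit to refinement, whose analysis they leave open.

The usual approach to such questions is to show that the Hessian of $F$ is well conditioned near the truth, treating interference between sinusoids as a perturbation. This requires well separated frequencies. We instead exhibit one explicit descent direction, and show that it works throughout a region of fixed size, however strong the interference.

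\subsection{Contributions}
Call two lists of $K$ frequencies \emph{$\alpha$-close} if they can be matched one-to-one with all distances at most $\alpha\pi/n$. Rounding to a grid with oversampling factor $\gamma$ gives $\alpha<1/\gamma$. For $0\le\alpha<1$, set
\begin{equation}\label{eq:kappa}
L\triangleq 3+\log K,\qquad
\kappa\triangleq\frac{e^{\alpha L}}{\cos(\pi\alpha/2)}=\frac{(e^3K)^\alpha}{\cos(\pi\alpha/2)} .
\end{equation}
Stationary points are always understood to have distinct frequencies. Our results are the following.\\
(1) Without noise, every stationary point that is $\alpha$-close to the truth with $\alpha<1$ has zero residual (Theorem~\ref{th:half}). The gains and the separation are arbitrary, and the estimate may contain further sinusoids anywhere.\\
(2) For arbitrary $\by$ and $\alpha<1$, the residual norm at a stationary point is within a factor $\kappa$ of that of every $\alpha$-close fit (Theorem~\ref{th:noise}). In AWGN, all stationary points that are $(1/L)$-close to the truth have squared signal error $O(K\sigma^2)$ with high probability (Theorem~\ref{th:awgn}).\\
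(3) On disjoint intervals of length at most $\alpha\pi/n$, $\alpha<1$, safeguarded cyclic Newton refinement comes within a factor $\kappa$ of the best fit in those intervals, in the limit and from any start. If the intervals contain the true frequencies in their interiors and $N\ge2K$, it converges to the global ML estimate for small enough noise (Theorem~\ref{th:cyclic}). Without disjointness, one semidefinite program achieves the factor $\kappa$, with $K$ modes that may be damped or growing (Theorem~\ref{th:convex}).\\
(4) The threshold $\alpha=1$ and the exponent of $K$ in $\kappa$ are exact for $K=N-1$. For each $\alpha>1$, robustness fails exponentially in $K$ even when $K\ll N$ (Theorem~\ref{th:sharp}).

These results concern refinement. We do not claim that greedy detection always supplies estimates of the required accuracy.

\subsection{Related work}
Newton refinement of a single frequency goes back to \cite{abatzoglou}, and cyclic refinement of several is the basis of RELAX \cite{relax}. The sensitivity of the cost \eqref{eq:cost} to initialization has long been recognized \cite{rice,stoica}.

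The closest results are recent estimates of basins of attraction. Traonmilin and Aujol \cite{traonmilin} assume a restricted isometry property over separated spikes. Ferreira Da Costa and Chi \cite{dacosta} prove linear convergence of preconditioned gradient descent for a Fej\'er-weighted cost. They need a separation that grows as the square root of the dynamic range, initial frequencies accurate to about $0.14$ bin, and initial gains accurate to about $18\%$. A basin of convexity for multiple snapshots is given in \cite{kalra}, and pursuit with local refinement is analyzed in \cite{han}, both under separation conditions. Our region needs no separation and no accuracy in the gains, but we do not prove a linear rate. Landscape results for other costs include \cite{music} for MUSIC and \cite{busbib} for full-rank Toeplitz covariance fitting.

We describe frequencies by their annihilating polynomial, as in \cite{bresler,kumaresan}. Testing stationarity in the direction of the true polynomial is an idea from system identification, where it succeeds if the ratio of the true and estimated polynomials has positive real part on the unit circle \cite{soderstrom,hardt}. For undamped sinusoids the normalized ratio is real and changes sign at every misplaced frequency, so this condition fails. Our main tool, Lemma~\ref{lem:pos}, shows that the integral needed in the argument is positive nonetheless.

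A by-product concerns basis mismatch \cite{mismatch}. The effect of shifting one frequency on the span of $K$ unseparated sinusoids was bounded in \cite{ckps}, and to optimal order in \cite{cai}, both in continuous time. Applying the latter bound $K$ times gives $O(K\alpha)$ for a shift of all frequencies, whereas Lemma~\ref{lem:angle} gives $O(L\alpha)$. Our threshold is reminiscent of Kadec's $1/4$ theorem \cite{young}, which concerns perturbations of a lattice. Here the configuration being perturbed is arbitrary.

\noindent{\bf Outline:} Section~\ref{sec:alg} describes refinement. Section~\ref{sec:half} proves the half-bin theorem, and Section~\ref{sec:noise} treats noise. Convergence is discussed in Section~\ref{sec:conv}, sharpness in Section~\ref{sec:sharp}, and extensions in Section~\ref{sec:ext}. Section~\ref{sec:concl} concludes.

\noindent{\bf Notation:} We write $\ip{\bv}{\bu}=\bu^H\bv$ and $\DDFT=2\pi/N$. Distances between frequencies, distinctness and disjointness are understood modulo $2\pi$. Adding $2\pi$ to a frequency changes $\bx$ at most by a sign, and matched frequencies are always represented by real numbers whose difference realizes their distance. For functions of $\theta$, $\avg f$ is the mean over $[0,2\pi]$, $\ip{f}{h}=\avg(f\bar h)$ and $\norm f^2=\ip ff$. Logarithms are natural, and $C$ denotes absolute constants.

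\section{Refinement Algorithm}\label{sec:alg}
We first specify the points at which refinement can come to rest, and then express their defining conditions through polynomials.

\subsection{Cyclic Refinement}
Given $(\bg,\bw)$, denote the fit by $\fit=\sum_l g_l\bx(\omega_l)$ and the residual by $\br=\by-\fit$. A \emph{stationary point} has distinct frequencies and $\nabla F=0$.

We also allow $\omega_l$ to be confined to a closed interval $I_l$, where $I_1,\dots,I_K$ are disjoint. A \emph{constrained stationary point} has least squares gains and satisfies
\begin{equation}\label{eq:kkt}
(\omega-\omega_l)\,\frac{\partial F}{\partial\omega_l}\ge0\quad\text{for all $l$ and all }\omega\in I_l .
\end{equation}

Algorithm~\ref{alg:cyclic} is a variant of the cyclic refinement in \cite{nomp}. It applies the Newton step to the single frequency cost with the gain eliminated, keeps each frequency in its interval, and shortens an unsuccessful step rather than discarding it.

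\begin{algorithm}
\caption{Safeguarded cyclic Newton refinement}\label{alg:cyclic}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\by$, disjoint intervals $I_l$, any $(\bg,\bw)$ with $\omega_l\in I_l$, constants $0<\tau_{\min}\le\tau_{\max}$
\LOOP
\FOR{$l=1,\dots,K$}
\STATE $\by_l\gets\by-\sum_{i\ne l}g_i\bx(\omega_i)$, \ $G(\omega)\triangleq|\ip{\by_l}{\bx(\omega)}|^2$
\STATE $\tau\gets-1/G''(\omega_l)$, clipped to $[\tau_{\min},\tau_{\max}]$\\ (take $\tau_{\max}$ if $G''(\omega_l)\ge0$)
\STATE Let $\omega^+$ be the point of $I_l$ nearest, on the real line, to $\omega_l+\tau G'(\omega_l)$. Halve $\tau$ and recompute $\omega^+$ until\\ $G(\omega^+)-G(\omega_l)\ge\frac14G'(\omega_l)(\omega^+-\omega_l)$
\STATE $\omega_l\gets\omega^+$, \ $g_l\gets\ip{\by_l}{\bx(\omega^+)}$
\ENDFOR
\STATE Optionally update all gains by least squares
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Polynomial Form of the Residual}
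Let $\cE_d$ be the space of functions $\sum_{k=0}^d c_ke^{j(k-d/2)\theta}$. The transform
\[
(\cT\bv)(\theta)\triangleq\sqrt N\,\ip{\bv}{\bx(\theta)}
\]
is unitary from $\mathbb C^N$ onto $\cE_n$. For a list $\bw$ of $m$ frequencies, define the real functions
\[
\phi_c(\theta)=\sin\frac{\theta-c}{2}\in\cE_1,\qquad q_\bw=\prod_{l=1}^m\phi_{\omega_l}\in\cE_m .
\]
Let $\cV(\bw)$ be the span of the $\bx(\omega_l)$, where a frequency repeated $k$ times contributes $\bx$ and its first $k-1$ derivatives. By Hermite interpolation, these $m$ vectors are independent if $m\le N$. Let $\Pi_\bw$ be the orthogonal projection onto $\cV(\bw)$.

A vector is orthogonal to $\cV(\bw)$ exactly when its transform vanishes on $\bw$, with multiplicity. Hence, for $m\le n$,
\begin{equation}\label{eq:perp}
\cT\big(\cV(\bw)^\perp\big)=q_\bw\,\cE_{n-m}.
\end{equation}

\begin{lemma}\label{lem:id}
Let $\bw$ consist of $m\le n$ distinct frequencies, with least squares gains. Write $q=q_\bw$ and $\cT\br=qh$, with $h\in\cE_{n-m}$. For a real-valued $p\in\cE_m$, define $\bu$ by $\cT\bu=ph$. Then
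\begin{equation}\label{eq:id}
2\Re\ip{\bu}{\fit}=-\sum_{l=1}^m\frac{p(\omega_l)}{q'(\omega_l)}\,\frac{\partial F}{\partial\omega_l}.
\end{equation}
\end{lemma}
\pf Since $(qh)'(\omega_l)=q'(\omega_l)h(\omega_l)$,
\[
\frac{\partial F}{\partial\omega_l}=-2\Re\ip{\br}{g_l\bx'(\omega_l)}
=-\frac{2q'(\omega_l)}{\sqrt N}\Re\{\bar g_lh(\omega_l)\}.
\]
Compare with $\ip{\bu}{\fit}=N^{-1/2}\sum_l\bar g_l\,p(\omega_l)h(\omega_l)$.\done

\section{The Half-Bin Condition}\label{sec:half}
Suppose there is no noise, and take $p=q_{\bw^*}$ in Lemma~\ref{lem:id}. Then $\bu\perp\by$, so a stationary point must satisfy $\avg(q_\bw q_{\bw^*}|h|^2)=0$. The integrand changes sign, and $h$ is unknown. The following lemma shows that no $h\ne0$ can concentrate enough on the negative part.

\begin{lemma}\label{lem:pos}
Let $\ba,\bb\in\mathbb R^m$, $m\le n$, satisfy $|a_l-b_l|\le\alpha\pi/n$ for all $l$, with $0\le\alpha<1$. Let $\bc=(\ba+\bb)/2$. For every $h\in\cE_{n-m}$,
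\begin{equation}\label{eq:pos}
\ip{q_\ba h}{q_\bb h}\ \ge\ \cos(\pi\alpha/2)\,\norm{q_\bc h}^2 .
\end{equation}
\end{lemma}
\pf The idea is to write the integrand as a nonnegative combination of products of two translates of one function. Put $\rho=\alpha\pi/n$ and $\beta=\sin^2(\rho/4)<1/2$. The identity $\sin(x+v)\sin(x-v)=\sin^2x-\sin^2v$ gives
\begin{align}
\phi_{a_l}\phi_{b_l}&=\phi_{c_l}^2-\sin^2\frac{a_l-b_l}{4},\label{eq:pair}\\
\phi_\xi(\theta+\tfrac\rho2)\,\phi_\xi(\theta-\tfrac\rho2)&=\phi_\xi(\theta)^2-\beta.\label{eq:shift}
\end{align}

\emph{Step 1: factorization.} Up to a nonnegative constant, which we may ignore, $|h|^2$ is a product of $n-m$ factors of the form
\[
|A+Be^{j\theta}|^2=4|AB|\,\phi_c(\theta)^2+(|A|-|B|)^2
\]
for suitable $c$. Together with \eqref{eq:pair}, this gives
\[
q_\ba q_\bb|h|^2=\prod_{i=1}^nf_i,\qquad f_i=A_i\phi_{c_i}^2+e_i,
\]
with $A_i\ge0$ and $e_i\ge-A_i\beta$. The first $m$ factors have $A_i=1$ and $e_i\le0$, and the others have $e_i\ge0$. Therefore
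\[
q_\bc^2|h|^2=\prod_{i=1}^n\big(A_i\phi_{c_i}^2+\max\{e_i,0\}\big).
\]

\emph{Step 2: giving every factor the same root gap.} Set
\[
w_i=\frac{e_i+A_i\beta}{1-2\beta}\ge\max\{e_i,0\}.
\]
Let $\mu_i$ be the nonnegative measure with mass $A_i$ at $c_i$ and additional mass $w_i$ at each of $0$ and $\pi$. Since $\phi_0^2+\phi_\pi^2=1$,
\[
\int(\phi_\xi^2-\beta)\,d\mu_i(\xi)=f_i,\quad
\int\phi_\xi^2\,d\mu_i(\xi)=A_i\phi_{c_i}^2+w_i .
\]
Multiply over $i$, with $\mu=\mu_1\times\dots\times\mu_n$. Using \eqref{eq:shift},
\begin{align}
q_\ba q_\bb|h|^2&=\int q_{\bm\xi}(\theta+\tfrac\rho2)\,q_{\bm\xi}(\theta-\tfrac\rho2)\,d\mu(\bm\xi),\label{eq:mix}\\
q_\bc^2|h|^2&\le\int q_{\bm\xi}(\theta)^2\,d\mu(\bm\xi).\label{eq:mix2}
\end{align}

\emph{Step 3: autocorrelation.} Each $q_{\bm\xi}$ is a real element of $\cE_n$. If its coefficients are $p_k$, then
\begin{align*}
\avg\big[q_{\bm\xi}(\theta+\tfrac\rho2)q_{\bm\xi}(\theta-\tfrac\rho2)\big]
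&=\sum_{k=0}^n|p_k|^2\cos\big((k-\tfrac n2)\rho\big)\\
&\ge\cos(\pi\alpha/2)\norm{q_{\bm\xi}}^2,
\end{align*}
because $|k-n/2|\rho\le\pi\alpha/2$. Integrate against $\mu$ and apply \eqref{eq:mix} and \eqref{eq:mix2}.\done

\begin{theorem}[Half-bin theorem]\label{th:half}
Let $\bz=\mathbf 0$ in \eqref{eq:model}, and consider a stationary point of $F$ with $m\ge K$ frequencies. Suppose that each true frequency can be assigned its own estimate at distance less than $\pi/(N-1)$. Then the residual is zero.

More generally, it suffices that the pooled list of the $K$ true and $m$ estimated frequencies contains $K$ disjoint pairs, each at distance less than $\pi/(N-1)$.

If also $K+m\le N$, the estimated sinusoids with nonzero gain are exactly the true ones.
\end{theorem}
\pf If $m\ge N$, the estimated sinusoids span $\mathbb C^N$ and $\br=\mathbf0$. Otherwise, let $\bm\zeta$ list the $m-K$ unpaired entries of the pooled list, and apply Lemma~\ref{lem:id} with $p=q_{\bw^*}q_{\bm\zeta}\in\cE_m$.

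Stationarity gives $\Re\ip\bu\fit=0$. Since $ph$ vanishes on $\bw^*$, we also have $\ip\bu\by=0$. Hence
\[
\avg(p\,q_\bw|h|^2)=\Re\ip\bu\br=0 .
\]
The $2m$ roots of $p\,q_\bw$ form $K$ close pairs and $m-K$ double roots. Thus $p\,q_\bw=\pm q_\ba q_\bb$ with $\ba,\bb$ as in Lemma~\ref{lem:pos}, which forces $h=0$. The last claim follows from the independence of any $N$ distinct sinusoids.\done

\begin{remark}
Rounding to the plain DFT grid makes an error of at most $\pi/N$, which is inside the radius. If noiseless pursuit with at least $K$ sinusoids comes to rest at a stationary point with nonzero residual, then its estimates cannot be matched to the truth within half a bin. Interference between correctly located sinusoids is never the sole cause.
\end{remark}

\section{The Role of Oversampling}\label{sec:noise}
With noise, positivity is no longer enough, and we need the angle between $q_\bw h$ and $q_{\bw^*}h$. This is where finer coarse estimates help. The following lemma, proved in Appendix~I, limits the growth of a function when $K$ of its zeros move.

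\begin{lemma}\label{lem:growth}
For $K\le n$, $\bw\in\mathbb R^K$, $h\in\cE_{n-K}$ and $\alpha\ge0$,
\begin{equation}\label{eq:growth}
\Big\Vert h\prod_{l=1}^K\Big(|\phi_{\omega_l}|+\frac{\alpha\pi}{2n}\Big)\Big\Vert\le e^{\alpha L}\norm{q_\bw h}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:angle}
Let $\bw,\bw^*\in\mathbb R^K$ satisfy $|\omega_l-\omega_l^*|\le\alpha\pi/n$, with repetitions allowed. Write $q=q_\bw$, $q^*=q_{\bw^*}$ and $\bc=(\bw+\bw^*)/2$. For all $h\in\cE_{n-K}$,
\begin{align}
\max\{\norm{qh},\norm{q^*h}\}&\le e^{\alpha L/2}\norm{q_\bc h},\label{eq:mid}\\
\norm{\Pi_\bw-\Pi_{\bw^*}}&\le e\,\alpha L.\label{eq:lip}
\end{align}
If $\alpha<1$, then also
\begin{equation}\label{eq:angle}
\ip{qh}{q^*h}\ge\kappa^{-1}\norm{qh}\norm{q^*h}.
\end{equation}
\end{lemma}
\pf We have $|\phi_a-\phi_c|\le|a-c|/2$. Lemma~\ref{lem:growth}, applied at $\bc$ with parameter $\alpha/2$, therefore gives \eqref{eq:mid}. Combining \eqref{eq:mid} with Lemma~\ref{lem:pos} gives \eqref{eq:angle}.

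The bound \eqref{eq:lip} is trivial if $\alpha L>1$. Otherwise put $b=\alpha\pi/(2n)$ and $b_0=\pi/(2nL)\ge b$. Then
\[
|q^*-q|\le\prod_l(|\phi_{\omega_l}|+b)-\prod_l|\phi_{\omega_l}|
\le\frac b{b_0}\prod_l(|\phi_{\omega_l}|+b_0),
\]
since the middle expression is a polynomial in $b$ with nonnegative coefficients and no constant term. By Lemma~\ref{lem:growth}, $\norm{(q^*-q)h}\le e\alpha L\norm{qh}$. By \eqref{eq:perp}, every unit vector of $\cV(\bw)^\perp$ is thus within $e\alpha L$ of $\cV(\bw^*)^\perp$. These spaces have equal dimension, so \eqref{eq:lip} follows.\done

\subsection{Arbitrary Noise}
\begin{theorem}\label{th:noise}
Let $\by\in\mathbb C^N$ and $\bw^*\in\mathbb R^K$ be arbitrary, and let $\alpha<1$. Suppose that $|\omega_l-\omega_l^*|\le\alpha\pi/n$ for all $l$, and that $(\bg,\bw)$ is either
\begin{itemize}
\item a stationary point, or
\item a constrained stationary point for disjoint intervals with $\omega_l^*\in I_l$.
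\end{itemize}
Then
\begin{equation}\label{eq:main}
\norm{\by-\fit}\le\kappa\,\norm{\by-\Pi_{\bw^*}\by}.
\end{equation}
In particular, under \eqref{eq:model} the residual norm is at most $\kappa\norm\bz$.
\end{theorem}
\pf Apply Lemma~\ref{lem:id} with $p=q^*$. In the first case, $\Re\ip\bu\fit=0$. In the second case,
\[
-\frac{q^*(\omega_l)}{q'(\omega_l)}=2\sin\frac{\omega_l^*-\omega_l}{2}\,\prod_{i\ne l}\frac{\phi_{\omega_i^*}(\omega_l)}{\phi_{\omega_i}(\omega_l)} .
\]
Each ratio is positive, because $c\mapsto\phi_c(\omega_l)$ has no zero on $I_i$. The coefficient of $\partial F/\partial\omega_l$ in \eqref{eq:id} thus has the sign of $\omega_l^*-\omega_l$, and \eqref{eq:kkt} gives $\Re\ip\bu\fit\ge0$. In both cases,
\begin{align*}
\kappa^{-1}\norm\bu\norm\br&\stackrel{(a)}{\le}\Re\ip\bu\br\le\Re\ip\bu\by\\
&\stackrel{(b)}{\le}\norm\bu\norm{\by-\Pi_{\bw^*}\by},
\end{align*}
where (a) is \eqref{eq:angle} and (b) uses $\bu\perp\cV(\bw^*)$. Divide by $\norm\bu$. If $\bu=\mathbf0$, then $h=0$ and $\br=\mathbf0$.\done

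For $\alpha=1/4$, the accuracy of a grid with $\gamma=4$, we have $\kappa<2.3K^{1/4}$. For $\alpha=\epsilon/L$ with $\epsilon\le1$, we have $\kappa=1+O(\epsilon)$ and $\kappa<3.2$. The bound \eqref{eq:main} has no term proportional to $\norm\bs$. Such a term is what produces the error floor of a fit confined to a grid.

\subsection{Gaussian Noise}
In AWGN, $\norm\bz^2$ is about $N\sigma^2$. However, only $O(K)$ dimensions of the noise affect a stationary point.

\begin{theorem}\label{th:awgn}
Let $\bz\sim\mathcal{CN}(\mathbf0,\sigma^2\mathbb I_N)$ in \eqref{eq:model}, and fix $\alpha<1$ and $0<\delta<1$. With probability at least $1-\delta$, every point satisfying the hypotheses of Theorem~\ref{th:noise} for the true $\bw^*$ obeys
\[
\norm{\fit-\bs}^2\le C\kappa^2\sigma^2\big(K\log(2+\alpha L)+\log(1/\delta)\big).
\]
For $\alpha\le1/L$, the bound is $C\sigma^2(K+\log(1/\delta))$.
\end{theorem}
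\pf Let $Q_\bw$ be the projection onto $\cV(\bw,\bw,\bw^*)$ if $3K\le n$, and the identity otherwise. Its range contains all $\bx(\omega_l)$ and $\bx'(\omega_l)$. Replacing $\by$ by $\tilde\by=\bs+Q_\bw\bz$ therefore leaves the gradient of $F$ at $(\bg,\bw)$ unchanged.

Theorem~\ref{th:noise} applied to $\tilde\by$ gives $\norm{\tilde\by-\fit}\le\kappa\norm{Q_\bw\bz}$, and so
\[
\norm{\fit-\bs}\le(1+\kappa)\norm{Q_\bw\bz}.
\]
Appendix~II bounds $\norm{Q_\bw\bz}$ uniformly in $\bw$ by $C\sigma(K\log(2+\alpha L)+\log(1/\delta))^{1/2}$.\done

The order $K\sigma^2$ cannot be improved, since it is the minimax risk even when the frequencies are known.

\section{Convergence}\label{sec:conv}
We now give two ways of attaining \eqref{eq:main} from coarse estimates.

\subsection{Convergence of Cyclic Refinement}
\begin{theorem}\label{th:cyclic}
Let $I_1,\dots,I_K$ be disjoint closed intervals of length at most $\alpha\pi/n$, with $\alpha<1$. From any starting point, Algorithm~\ref{alg:cyclic} has the following properties.
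\begin{enumerate}
\item[(a)] For every $\by$, the cost decreases to a limit of at most $\kappa^2\min\{F(\bg,\bw):\omega_l\in I_l\text{ for all }l\}$.
\item[(b)] Under \eqref{eq:model} with $\bz=\mathbf0$, $\omega_l^*\in I_l$ and $N\ge2K$, the iterates converge to the true parameters.
\item[(c)] If $N\ge2K$ and each $\omega_l^*$ is interior to $I_l$, there is an $\epsilon>0$, depending on $\bs$ and the intervals, such that for $\norm\bz<\epsilon$ the iterates converge to the unconstrained global minimizer of $F$.
\end{enumerate}
\end{theorem}
\pf Consider one update, and put $d=\omega^+-\omega_l$. Projection onto an interval gives $G'(\omega_l)d\ge d^2/\tau$. If $|G''|\le M$, then
\[
G(\omega^+)-G(\omega_l)\ge(1-M\tau/2)\,G'(\omega_l)d,
\]
so the step is accepted once $\tau\le3/(2M)$. The update lowers $F$ by at least
\begin{equation}\label{eq:dec}
|g_l-\ip{\by_l}{\bx(\omega_l)}|^2+d^2/(4\tau_{\max}).
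\end{equation}
Thus $F$ is nonincreasing and $\fit$ stays bounded. The intervals are compact and disjoint, so the smallest singular value of $[\bx(\omega_1)\cdots\bx(\omega_K)]$ is bounded below. The gains are therefore bounded. One value of $M$ serves for the whole run, and the accepted $\tau$ are bounded away from zero.

The quantities \eqref{eq:dec} are summable, so the change made by a single update tends to zero. Take a subsequence of rounds whose starting points and step sizes converge. All single updates in these rounds have the same limit. There, $g_l=\ip{\by_l}{\bx(\omega_l)}$ for every $l$, so the gains are the least squares gains and $\partial F/\partial\omega_l=-G'(\omega_l)$. Also, $\omega_l$ is the projection of $\omega_l+\tau_lG'(\omega_l)$ onto $I_l$ for some $\tau_l>0$, which is \eqref{eq:kkt}. Every limit point is thus constrained stationary, and Theorem~\ref{th:noise} gives (a).

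In case (b), every limit point has zero residual. It equals the truth, because any $2K$ distinct sinusoids are independent. A bounded sequence with one limit point converges.

For (c), consider the function $\bw\mapsto\norm{\bs-\Pi_\bw\bs}$ on the torus. It is continuous by \eqref{eq:lip}. Since $2K\le N$, it vanishes only at permutations of $\bw^*$. Hence, given a small ball around the true parameters, every fit with $\norm\br\le\kappa\norm\bz$ lies inside that ball, after relabeling, once $\bz$ is small. This covers all limit points, and shows that the global minimum is attained inside the ball.

At $\bz=\mathbf0$, the Hessian of $F$ at the truth is positive definite, because the $\bx(\omega_l^*)$ and $\bx'(\omega_l^*)$ are independent and $g_l^*\ne0$. For a small ball and small $\bz$, the cost is therefore strictly convex on the ball and the constraints are inactive. The only possible limit point is the global minimizer.\done

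\begin{remark}
Let $I_l$ be the cell of width $\DDFT/\gamma$ around the grid point nearest to $\omega_l^*$. The length condition holds for every $\gamma\ge2$, whatever $K$ and the gains. The cells are disjoint once the separation exceeds $2\DDFT/\gamma$. For $\gamma=4$ this is half a bin, the smallest minimum separation simulated in \cite{nomp}.
\end{remark}

\subsection{Refinement in One Convex Step}
When frequencies share a cell, disjoint intervals are unavailable, and we refine the polynomial itself. For a nonzero real-valued $p\in\cE_K$, define
\begin{equation}\label{eq:J}
J(p)=\max_{h\in\cE_{n-K}}\big\{2\Re\ip{\cT\by}{ph}-\norm{ph}^2\big\}.
\end{equation}
This is the energy of the projection of $\cT\by$ onto $p\,\cE_{n-K}$. By \eqref{eq:perp}, $J(q_\bw)=\norm{\by-\Pi_\bw\by}^2$. For general $p$, it is the residual energy after fitting the $K$-dimensional solution space of a linear recurrence, whose modes may be damped or growing.

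Given coarse estimates $\bw^0$, with repetitions allowed, set $q_0=q_{\bw^0}$ and
\[
\bar J(p)=\sup_{h}\big\{2\Re\ip{\cT\by}{ph}-\avg\big[(2pq_0-q_0^2)|h|^2\big]\big\}.
\]
As a supremum of affine functions of $p$, $\bar J$ is convex. Convexification around a reference polynomial is familiar from control design \cite{henrion}. What is new here is that any reference within half a bin yields a guarantee.

In coordinates, the expression in braces is $2\Re\{\mathbf h^H\mathbf w\}-\mathbf h^HT\mathbf h$, where the vector $\mathbf w$ and the Hermitian Toeplitz matrix $T$ are affine in $p$. Thus
\[
\bar J(p)\le t\iff\begin{bmatrix}T&\mathbf w\\ \mathbf w^H&t\end{bmatrix}\succeq0,
\]
and minimizing $\bar J$ is a semidefinite program in $K+2$ real variables.

\begin{theorem}\label{th:convex}
For every $\by$, we have $J(p)\le\bar J(p)$ for $p\ne0$, and $\bar J(0)=\infty$. For every $\alpha<1$ and every $\bw^*$ that is $\alpha$-close to $\bw^0$,
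\[
\inf_p\bar J(p)\le\kappa^2\norm{\by-\Pi_{\bw^*}\by}^2 .
\]
\end{theorem}
\pf The first claim follows from $p^2\ge2pq_0-q_0^2$, and the second from scaling $h$. For the last, take $p=\kappa q^*$. Write $E=\norm{\by-\Pi_{\bw^*}\by}$, $D=e^{\alpha L}$ and $x=\norm{q_\bc h}$, where $\bc$ is the midpoint of $\bw^0$ and $\bw^*$. By \eqref{eq:perp} and \eqref{eq:mid},
\[
\Re\ip{\cT\by}{q^*h}\le E\sqrt D\,x,\qquad\norm{q_0h}^2\le Dx^2 .
\]
By Lemma~\ref{lem:pos}, $\kappa\ip{q^*h}{q_0h}\ge Dx^2$. Hence
\[
\bar J(\kappa q^*)\le\sup_{x\ge0}\big\{2\kappa E\sqrt D\,x-Dx^2\big\}=\kappa^2E^2.
\]
\done

\begin{remark}
Suppose the $\omega_l^0$ are interior to disjoint intervals $I_l$. Impose the linear constraints $p\,q_0\ge0$ at all $2K$ endpoints. Then $p$ has a root in each $I_l$, so the output consists of $K$ undamped sinusoids. The polynomial $\kappa q^*$ remains feasible if $\omega_l^*\in I_l$, so the bound still holds when $|\omega_l^*-\omega_l^0|\le\alpha\pi/n$.
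\end{remark}

\section{Sharpness}\label{sec:sharp}
If $\by\perp\cV(\bw)$ and the $\omega_l$ are distinct, then $(\mathbf0,\bw)$ is stationary with residual $\by$. Our examples are of this kind. They establish sharpness for stationary points, and we do not claim that they are local minima.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] For $K=N-1$, there is a noiseless mixture with a $1$-close stationary point whose residual is nonzero.
\item[(b)] Let $1<\alpha<2$ and $\eta=\cos(\pi(\alpha-1)/4)<1$. For every $K$ and all large $N$, there is an instance of \eqref{eq:model} with $\norm\bz\le\sqrt K\eta^{K-1}\norm\bs$ that has an $\alpha$-close stationary point with $\fit=\mathbf0$.
\item[(c)] For even $N\ge4$, $K=N-1$ and $0<\alpha<1$, the factor $\kappa$ in \eqref{eq:main} cannot be replaced by anything smaller than $\frac14(N/\pi)^\alpha$.
\end{enumerate}
\end{theorem}
\pf For (a) and (b), take $\omega_l^*=2\pi l/M$ and $\omega_l=\omega_l^*+\pi/M$, for $l=0,\dots,K-1$ and an integer $M\ge K$. Sequences in $\cV(\bw^*)$ have period $M$, while those in $\cV(\bw)$ change sign after $M$ samples.

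(a) Let $M=K=n$ and $\by=[1~0~\cdots~0~1]^T$. The space $\cV(\bw^*)$ consists of all sequences whose first and last entries agree. Thus $\by\in\cV(\bw^*)$ and $\by\perp\cV(\bw)$.

(b) Let $M=\lceil n/\alpha\rceil$. For large $N$ we have $M\ge K$ and $n/2<M\le n$. Put $t_0=(n-M)/2$ and
\[
s_t=\Big(\frac{1+e^{2\pi j(t-t_0)/M}}2\Big)^{K-1},
\]
so that $\bs\in\cV(\bw^*)$. Let $\by$ agree with $\bs$ on $[0,n-M]$ and on $[M,n]$, and vanish between them. The two blocks cancel in every inner product with $\cV(\bw)$, so $\by\perp\cV(\bw)$.

Between the blocks, $|s_t|\le\cos^{K-1}(\pi t_0/M)$. This is at most $\eta^{K-1}$ for large $N$, since $t_0/M\to(\alpha-1)/2$. Hence $\norm\bz^2\le M\eta^{2(K-1)}$. The $K$ coefficients in the binomial expansion of $s_t$ have moduli summing to one. Parseval's identity over one period then gives $\norm\bs^2\ge M/K$.

(c) We push two halves of a lattice in opposite directions, as in Levinson's extremal example for Kadec's theorem \cite{young}. Write $\Delta=\DDFT$ and $d=\alpha\pi/(2n)<\Delta/2$, and let $k$ range over $1,\dots,N/2-1$. Let $\bw^*$ consist of $\pi/2$ and the points $\pm(k\Delta+d)$. Let $\bw$ consist of $\pi/2$ and the points $\pm(k\Delta-d)$. These are $\alpha$-close lists of distinct frequencies.

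Take $\cT\by=q$. Then $\by\perp\cV(\bw)$, and since $\cE_{n-K}$ consists of constants,
\[
\frac{\norm{\by-\Pi_{\bw^*}\by}}{\norm\by}=\frac{|\ip q{q^*}|}{\norm q\norm{q^*}} .
\]
With $Z=\prod_k\phi_{k\Delta}\phi_{-k\Delta}$, we have $qq^*=\phi_{\pi/2}^2Z(\theta-d)Z(\theta+d)$, so $|\ip q{q^*}|\le\norm Z^2$.

The mean of a trigonometric polynomial of degree below $N$ is its average over the DFT grid. On that grid $Z$ vanishes except at $0$ and $\pi$, where its moduli agree. Thus $\norm Z^2=2Z(0)^2/N$, and likewise $\norm q\norm{q^*}\ge|q(\pi)q^*(0)|/N$. Now
\[
|q^*(0)|=|q(\pi)|=\frac{W^2|Z(0)|}{\sqrt2},\quad
W\triangleq\prod_k\frac{\sin\frac{k\Delta+d}2}{\sin\frac{k\Delta}2},
\]
so the ratio above is at most $4/W^4$. By concavity of $\log\sin$, and since $d/\Delta\ge\alpha/4$,
\[
\log W\ge\frac d\Delta\sum_k\log\frac{\sin\frac{(k+1)\Delta}2}{\sin\frac{k\Delta}2}
=\frac d\Delta\log\frac1{\sin\frac\pi N}\ge\frac\alpha4\log\frac N\pi .
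\]
The ratio is therefore at most $4(\pi/N)^\alpha$.\done

By Theorem~\ref{th:noise} and part (c), accuracy of order $1/\log K$ bins suffices for a factor independent of $K$ in \eqref{eq:main}, and is necessary in the worst case over $N$.

\section{Extensions}\label{sec:ext}
\subsection*{Multiple snapshots}
Suppose several observation vectors share their frequencies but have separate gains, and $F$ is the sum of their costs. This covers deterministic ML and weighted subspace fitting \cite{viberg} for uniform linear arrays. The zero residual conclusion of Theorem~\ref{th:half} and the bound of Theorem~\ref{th:noise} hold unchanged, with Frobenius norms, even for coherent sources.

Indeed, the coefficients $p(\omega_l)/q'(\omega_l)$ in \eqref{eq:id} do not depend on the snapshot. We may therefore sum \eqref{eq:id}, \eqref{eq:pos} and the square of \eqref{eq:mid} over snapshots, and argue as before.

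\subsection*{Refinement without initialization}
Theorem~\ref{th:half} allows estimates to be paired with one another, far from any true frequency. This suggests building pairs into the model. Let $2K\le n$, and let $\mathcal C$ be the convex cone of nonzero, nonnegative $p\in\cE_{2K}$. By the Fej\'er--Riesz theorem, such a $p$ is a product of $K$ factors $A\phi_c^2+e$ with $A,e\ge0$. For $A,e>0$, a factor describes two exponentials of frequency $c$ with opposite damping. Define $J$ on $\mathcal C$ by \eqref{eq:J}, with $2K$ in place of $K$.

\begin{theorem}\label{th:global}
Let $\bz=\mathbf0$ and $2K\le n$. At every $p\in\mathcal C$ with $J(p)>0$, the derivative of $J$ in the feasible direction $q_{\bw^*}^2-p$ is strictly negative. In particular, every local minimum of $J$ on $\mathcal C$ fits the data exactly.
\end{theorem}
\pf The maximizer $h$ in \eqref{eq:J} is unique, nonzero and smooth in $p$. The derivative in a direction $f$ is therefore $2\Re\ip{\cT\by-ph}{fh}$. It vanishes for $f=p$. For $f=q_{\bw^*}^2$ we have $\ip{\cT\by}{fh}=0$, leaving $-2\avg(p\,q_{\bw^*}^2|h|^2)<0$.\done

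\section{Conclusions}\label{sec:concl}
We have shown that the noiseless least squares cost has no spurious stationary point, among those with distinct frequencies, within half a DFT bin of the truth. This holds for all gains and all separations. With noise, such points lose at most a factor of order $K^\alpha$ for fixed $\alpha<1$, and a constant factor at an accuracy of order $1/\log K$ bins. Once each frequency has been placed in its own short interval, safeguarded cyclic Newton refinement attains these guarantees. This helps explain why a lightly oversampled grid followed by refinement works for any number of sinusoids.

Three questions remain open. The radius free of spurious local minima may exceed the radius free of stationary points. The factor $K^\alpha$, needed for adversarial noise, may be avoidable in AWGN. Finally, our proof uses the unweighted norm, and it would be useful to know which pulse shapes and compressive measurements admit a similar theorem.

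\section*{Appendix I: Proof of Lemma~\ref{lem:growth}}
We may assume $\alpha>0$. The squares of both sides of \eqref{eq:growth} are linear in $|h|^2$. By Steps 1 and 2 in the proof of Lemma~\ref{lem:pos} with $\beta=0$, $|h|^2$ is a nonnegative combination of functions $q_{\bm\xi}^2$, $\bm\xi\in\mathbb R^{n-K}$. It thus suffices to treat $h=q_{\bm\xi}$. Then $P=q_\bw h=\prod_{i=1}^n\phi_{c_i}$ has only real roots. For $u>0$, define
\[
f_u=\frac{h^2}{\norm P^2}\prod_{l=1}^K(\phi_{\omega_l}^2+u^2),\qquad A(u)=\avg f_u .
\]

Choose $v$ with $\sinh v=u$, so that $v\le u$. Since $|\phi_c(\theta+2jv)|^2=\phi_c(\theta)^2+u^2$, we have $\norm P^2f_u\le|P(\theta+2jv)|^2$. The coefficients of $P$ satisfy $|p_k|=|p_{n-k}|$, and hence
\[
A(u)\le\frac{\sum_k|p_k|^2\cosh\big(4v(k-\frac n2)\big)}{\sum_k|p_k|^2}\le\cosh(2nu).
\]
Also, $A(u)\le(nu/K)^{2K}A(K/n)$ for $u\ge K/n$, because $f_u$ has only $K$ factors depending on $u$. Using $\log\cosh x\le\min\{x^2/2,x\}$, we obtain $\log A(u)\le\psi(u)$, where
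\[
\psi(u)=\begin{cases}2n^2u^2,&u\le1/n,\\ 2nu,&1/n\le u\le K/n,\\ 2K+2K\log(nu/K),&u\ge K/n.\end{cases}
\]
Integrating over the three ranges,
\begin{equation}\label{eq:psi}
\int_0^\infty\frac{\psi(u)}{u^2}\,du=2n+2n\log K+4n=2nL .
\end{equation}

Put $b=\alpha\pi/(2n)$, and let $\nu$ be the probability measure on $(0,\infty)$ with density $2b/(\pi(u^2+b^2))$. For real $x$, the Poisson integral formula gives
\[
\int\log(x^2+u^2)\,d\nu(u)=2\log(|x|+b).
\]
Therefore, for almost every $\theta$,
\begin{align*}
\frac{h^2\prod_l(|\phi_{\omega_l}|+b)^2}{\norm P^2}&=\exp\int\log f_u\,d\nu\\
&\le\exp\Big(\int\log A\,d\nu\Big)\int\frac{f_u}{A(u)}\,d\nu,
\end{align*}
by Jensen's inequality. The last integral has mean one over $\theta$. By \eqref{eq:psi},
\[
\int\log A\,d\nu\le\frac{2b}\pi\int_0^\infty\frac{\psi(u)}{u^2}\,du=2\alpha L .
\]
Taking the mean and the square root proves \eqref{eq:growth}.\done

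\section*{Appendix II: Uniform Noise Bound}
We use two standard facts about a standard real Gaussian vector $\bm\xi$ \cite{vershynin}. First, Dudley's inequality bounds $\mathbb E\sup_{\bv\in S}\bm\xi^T\bv$ by $C\int_0^\infty\sqrt{\log\mathcal N(S,\epsilon)}\,d\epsilon$, where $\mathcal N$ is the Euclidean covering number. Second, a $1$-Lipschitz function of $\bm\xi$ exceeds its mean by $t$ with probability at most $2e^{-t^2/C}$.

If $3K>n$, then $N\le3K$, and the second fact applied to $\norm\bz$ suffices. Otherwise, let $S$ be the set of unit vectors in the ranges of the $Q_\bw$, as $\bw$ varies over the cube $|\omega_l-\omega_l^*|\le\alpha\pi/n$. Then
\[
\sup_\bw\norm{Q_\bw\bz}=\sup_{\bv\in S}\Re\ip\bz\bv .
\]
By \eqref{eq:lip} for $3K$ frequencies, moving each $\omega_l$ by at most $\eta\pi/n$ changes $Q_\bw$ by at most $e\eta(3+\log3K)\le4\eta L$. Cover the cube with $\eta=\epsilon/(4L)$, and cover the unit sphere of each resulting space of complex dimension $3K$. For $\epsilon\le1$, this gives
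\[
\mathcal N(S,2\epsilon)\le(1+4\alpha L/\epsilon)^K(3/\epsilon)^{6K}.
\]
By Dudley's inequality, the supremum has mean at most $C\sigma\sqrt{K\log(2+\alpha L)}$. It is $1$-Lipschitz in $\bz$, so with probability at least $1-\delta$,
\[
\sup_\bw\norm{Q_\bw\bz}^2\le C\sigma^2\big(K\log(2+\alpha L)+\log(1/\delta)\big).
\]
\done

\end{document}
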